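# The Negation of a Structured d-DNNF Has Quasi-Polynomial Extension Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured d-DNNF is not closed under negation [Vinall-Smeeth, 2024], and the standard way to negate such a circuit has exponential cost. We show that the cost is at most quasi-polynomial if the result may be written as a linear program. For every structured d-DNNF of size $s$ on $n\le s$ variables, the convex hull of the non-models has an exact extended formulation of size $s^{O(\log s\log n)}$, which can be constructed within the same time bound. More generally, if a structured DNNF accepts each assignment in at most $k$ ways, we obtain size $s^{O(k^7\log s\log n)}$. The dependence on $k$ cannot be reduced below $2^{\Omega(\sqrt k)}$. We deduce quasi-polynomial formulations for all Boolean combinations of polylogarithmically many d-DNNFs that share a v-tree. We also obtain one for the models of an arbitrary DNNF that lie outside polynomially many disjoint faces of the cube.

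## 1 Introduction

A compiled knowledge base is most useful when it can be transformed without being compiled again. Structured d-DNNF [Pipatsrisawat and Darwiche, 2008] supports model counting and, over a common v-tree, conjunction. Negation is the basic operation that it lacks. Building on work on unambiguous automata [Göös et al., 2022], Vinall-Smeeth [2024] found structured d-DNNFs of size $s$ whose negations need structured DNNFs of size $s^{\tilde\Omega(\log s)}$. He left open whether the gap could be exponential. The recent preprint [arXiv:2612.32138] proves an exponential separation for negating unstructured d-DNNF and a quasi-polynomial one for structured inputs. It asks whether the structured case has a quasi-polynomial upper bound.

Such a bound does hold at each single partition of the variables. If the models of a function are a disjoint union of $N$ rectangles, then its non-models are a union of $N^{O(\log N)}$ rectangles [Yannakakis, 1991]. However, the sides of the new rectangles do not come with small circuits, so the argument does not iterate down a v-tree. Is there a tractable representation for which this local bound becomes a global one?

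We show that linear programs are such a representation. For a Boolean function $f$, let $P(f)$ be the convex hull of its models. An *extended formulation* of $P(f)$ is a system of linear inequalities whose solutions project onto $P(f)$. Extended formulations support clausal entailment, model enumeration, linear optimisation, conditioning, forgetting and disjunction. Every DNNF gives one of polynomial size [Martin et al., 1990; Capelli et al., 2023]; see [Tiwary, 2016] for related results on automata.

Throughout, $n$ is the number of variables and we assume $2\le n\le s$.

**Theorem 1.** *If $f$ has a structured d-DNNF of size $s$, then $P(\neg f)$ has an extended formulation of size $s^{O(\log s\log n)}$. It can be computed from the circuit and its v-tree in time $s^{O(\log s\log n)}$.*

The only earlier general bounds we know of are exponential, and come from first building a circuit for $\neg f$. For a given objective with small integer weights, an optimal non-model can already be found by counting. Theorem 1 gives one linear program that is exact for all objectives. This does not follow from tractability, as the matching polytope shows [Rothvoss, 2017].

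We derive Theorem 1 from a result on differences of circuits. The *ambiguity* of a circuit is the largest number of certificates that accept one assignment. A deterministic circuit has ambiguity at most one.

**Theorem 2.** *Let $f$ and $g$ have DNNFs of size at most $s$ that respect a common v-tree, and let the one for $f$ have ambiguity at most $k$, where $k\ge1$. Then $P(g\wedge\neg f)$ has an extended formulation of size $s^{O(k^7\log s\log n)}$, computable within the same time bound.*

There are examples with $s=O(k)$ that need size $2^{\Omega(\sqrt k)}$. So the dependence on ambiguity is right up to a polynomial in the exponent.

When $f$ is a DNF, the circuit for $g$ need not be structured.

**Theorem 3.** *Let $g$ have a DNNF of size $s$. Let $C_1,\dots,C_m$, with $m\le s$, be faces of $[0,1]^n$ such that no vertex lies in more than $k\ge1$ of them. Then the convex hull of the models of $g$ that lie in none of these faces has an extended formulation of size $s^{O(k^5\log s\log n)}$.*

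Angulo et al. [2015] gave polynomial formulations for deleting an explicit list of vertices from the cube, and from other 0/1 polytopes with small formulations. Theorem 3 allows exponentially many vertices to be deleted. With $g\equiv1$ and $k=1$, it applies to every hitting formula, that is, every CNF in which any two clauses clash.

Our proof uses a variant of Yannakakis's protocol. We show that *one* side of each rectangle of non-models can be described by a few positive conditions, and so has a small circuit. Only the other side needs a recursive call. Choosing such conditions by orienting the pairs between a clique and a stable set is an idea used by Bousquet et al. [2014]. For $k>1$ we name conditions one at a time, as in the hypergraph container method [Balogh et al., 2015; Saxton and Thomason, 2015]. To turn the protocol into a linear program we take convex hulls at one player's nodes and intersections at the other's, following Aprile and Faenza [2020]; see also [Fiorini et al., 2021].

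Section 2 gives the definitions, and Section 3 the polyhedral tools. Section 4 proves Theorems 1 and 2 and derives their consequences. Section 5 proves Theorem 3.

## 2 DNNF, Ambiguity and Automata

**Circuits.** An NNF is a circuit with fan-in two $\wedge$- and $\vee$-gates whose leaves are literals or constants. Its size is its number of nodes. We write $\mathsf{var}(u)$ for the variables below a node $u$, and $u_\ell,u_r$ for its children. The circuit is a *DNNF* if $\mathsf{var}(u_\ell)\cap\mathsf{var}(u_r)=\emptyset$ at every $\wedge$-gate. It is a *d-DNNF* if, in addition, the children of each $\vee$-gate have no common model.

A *v-tree* is a full rooted binary tree whose leaves are the variables. A DNNF *respects* it if each $\wedge$-gate $u$ has a v-tree node $v$ with $\mathsf{var}(u_\ell)\subseteq\mathsf{var}(v_\ell)$ and $\mathsf{var}(u_r)\subseteq\mathsf{var}(v_r)$. A DNNF that respects some v-tree is *structured*.

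**Ambiguity.** Unfold a circuit into a tree. A *certificate* keeps the root, both children of each kept $\wedge$-gate, and exactly one child of each kept $\vee$-gate. It *accepts* an assignment if all its leaves are true. The circuit has *ambiguity at most $k$* if no assignment is accepted by more than $k$ certificates.

**Automata.** It is convenient to place the information carried by a structured circuit on the edges of its v-tree.

**Definition 1.** An *automaton of width $q$* on a v-tree gives each edge a set of at most $q$ states, and each node a set of *legal configurations*. A configuration consists of a state for each incident edge and, at a leaf, a value for its variable. A *run* on an assignment is a labelling of the edges by states that is legal at every node. The automaton computes the function whose models are the assignments that have a run.

The following correspondence is standard; see [Amarilli et al., 2024]. Appendix A contains a proof.

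**Lemma 1.** *A DNNF of size $s$ and ambiguity at most $k$ that respects a v-tree $T$ can be converted in polynomial time into an equivalent automaton on $T$ of width $s+1$, with at most $k$ runs on each assignment.*

For a set $R$ of v-tree nodes, let $\partial R$ be the set of edges with exactly one end in $R$. Fix an automaton and a labelling $\alpha$ of $\partial R$. Let $L(R,\alpha)$ be the set of assignments to the leaves in $R$ for which the edges inside $R$ can be labelled so that every node of $R$ is legal. If $\alpha$ also labels other edges, we ignore those labels. When $R$ has no leaves, $L(R,\alpha)$ is empty or consists of the empty assignment. For disjoint $R$ and $R'$,

$$L(R\cup R',\alpha)=\bigcup_\beta L(R,\beta)\times L(R',\beta),\tag{1}$$

where $\alpha$ labels $\partial(R\cup R')$ and $\beta$ ranges over its extensions to the edges between $R$ and $R'$.

## 3 Knowledge Compilation and Extended Formulations

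A *formulation* of a polytope $Q$ is a system $Aw\le b$ whose solutions, projected onto some designated coordinates $x$ of $w$, form $Q$. We allow $Q=\emptyset$. We require that $Aw\le0$ has only the solution $w=0$; this holds for every system below. The *size* of a formulation is its number of variables and constraints. All our coefficients lie in $\{0,\pm1\}$.

**Lemma 2** ([Balas, 1998] for unions). *Given formulations of $r\ge1$ polytopes on at most $n$ coordinates, one can construct a formulation of their product. If they use the same coordinates, the same holds for their intersection and for the convex hull of their union. In each case the size is at most the sum of the given sizes plus $O(rn)$.*

*Proof.* For a product, juxtapose the systems. For an intersection, also equate their designated coordinates. For the hull of a union, use

$$A_jw_j\le\lambda_jb_j,\qquad \lambda_j\ge0,\qquad \sum_j\lambda_j=1,\qquad x=\sum_jx_j.$$

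If $\lambda_j=0$ then $w_j=0$. Otherwise $x_j/\lambda_j$ lies in the $j$th polytope. So the system is correct even when some of the polytopes are empty. ∎

The next lemma is an instance of the polyhedral description of dynamic programming [Martin et al., 1990].

**Lemma 3.** *Let $K$ be the intersection of $t\ge1$ sets of the form $L(R,\alpha)$, with the same $R$ but possibly different labellings and different automata of width $q$. Then $\operatorname{conv}K$ has a formulation of size $O(nq^{3t})$. It can be built, and emptiness of $K$ decided, in time polynomial in $nq^t$ and $t$.*

*Proof.* At each node of $R$, consider the $t$-tuples of legal configurations that agree with the $t$ boundary labellings and, at a leaf, agree on the value of the variable. Give each tuple a non-negative weight. Require the weights at each node to sum to one. Require the two ends of each edge inside $R$ to induce the same distribution on that edge's tuples of states. Set each coordinate of $x$ to the total weight of value 1 at its leaf.

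Every point of $K$ gives a solution. Conversely, $R$ induces a forest. Given a solution, sample a tuple at one node of each component. Then move outwards, sampling each new node conditionally on the edge just crossed. Each node gets its prescribed distribution, so this gives a random point of $K$ with mean $x$. Emptiness is decided by dynamic programming on the forest. ∎

## 4 Proof of Theorems 1 and 2

### 4.1 Proof Outline

We remove regions of the v-tree one at a time. On each removed region we impose only a few conditions of the form $L(R,\alpha)$, which Lemma 3 handles exactly. The remaining part must avoid a set $U$ of boundary labellings.

The set $U$ may be arbitrary, so we do not describe the hull of the assignments that avoid it. We build a relaxation instead. The relaxation is strong enough that, for each *single* admissible assignment to the removed variables, every one of its points is a convex combination of non-models. Initially nothing has been removed, and so the relaxation is exact.

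A game decides which region to remove. Let $\Omega_0,\dots,\Omega_k,\Omega_*$ be non-empty finite sets. A *box* is a product

$$B=B^0\times\dots\times B^k\times B^*,\qquad B^c\subseteq\Omega_c.$$

For $x\in\Omega_0\times\dots\times\Omega_k$ and $0\le i\le k$, let $x^{-i}$ be $x$ without its $i$th coordinate. Let $B^{-i}$ be $B^0\times\dots\times B^k$ without its $i$th factor. For a set $F$ of boxes, put $K_i(F)=\bigcap_{B\in F}B^i$, with $K_i(\emptyset)=\Omega_i$.

A *game* is a finite rooted tree in which each internal node belongs to Alice or to Bob. Its owner chooses the next node.

**Theorem 4.** *Let $\mathcal B$ be an indexed family of $N$ boxes such that no point lies in more than $k\ge1$ of them. There are $t=O(k^4\log(N+2))$ and a game of depth at most $t$ and out-degree at most $N+1$ with the following properties. Each leaf carries a triple $(i,F,D)$, where $0\le i\le k$, $F,D\subseteq\mathcal B$ and $|F|\le t$.*

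1. *Suppose $x\notin B^0\times\dots\times B^k$ for all $B\in\mathcal B$. Then Bob can force a leaf at which $x^i\in K_i(F)$ and $x^{-i}\notin B^{-i}$ for all $B\in D$.*
2. *For every $y\in\Omega_*$, Alice can force a leaf at which $D$ contains every $B\in\mathcal B$ with $y\in B^*$ and $B^i\cap K_i(F)\ne\emptyset$.*

*The game can be built in time $(N+2)^{O(t)}$, given a table that records which $(k+1)$-tuples of boxes have a common element in which coordinates.*

The game depends on neither $x$ nor $y$. We first use it to prove Theorem 2, and then construct it.

### 4.2 From One Partition to the Whole V-tree

We need a standard recursive decomposition of a tree.

**Lemma 4.** *A v-tree can be split recursively into single nodes, by deleting one edge at each split, so that the recursion has depth $O(\log n)$ and every part $R$ that arises has $|\partial R|\le4$.*

*Proof.* All degrees are at most three. Let $R$ be a connected part with $m\ge2$ nodes.

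If $|\partial R|\le3$, cut the edge from a centroid to its largest branch. Each new part has at most $(2m+1)/3\le5m/6$ nodes and at most four boundary edges.

If $|\partial R|=4$, the subtree joining the four boundary edges has two branching nodes, both in $R$. Cut an edge between them. Each new part has three boundary edges.

Thus sizes fall by a constant factor at least every second level. ∎

Fix such a decomposition and call its parts *clusters*. Theorem 2 follows from Lemma 1 and the next proposition with $q=s+1$. Theorem 1 is the case $k=1$ and $g\equiv1$.

**Proposition 1.** *Let $f$ and $g$ be computed by automata of width $q\ge n$ on the same v-tree. Suppose that the automaton for $f$ has at most $k$ runs on each assignment. Then a formulation of $P(g\wedge\neg f)$ can be built in time and size $q^{O(k^7\log q\log n)}$.*

*Proof.* We write $L$ for the sets defined by the automaton for $f$, and $G$ for those defined by the automaton for $g$.

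A *frame* $\mathbf R$ is a list of $k$ pairwise disjoint node sets, each a cluster or empty. Let $R_*$ be the set of nodes outside the frame. Let $\partial\mathbf R$ be the union of the boundaries of its members; it contains $\partial R_*$. For a labelling $\alpha$ of $\partial\mathbf R$, put

$$L(\mathbf R,\alpha)=\prod_{R\in\mathbf R}L(R,\alpha),$$

and define $G(\mathbf R,\gamma)$ in the same way.

Let $U$ be a set of labellings of $\partial\mathbf R$ by states for $f$. An assignment $x$ inside the frame *avoids* $U$ if $x\notin L(\mathbf R,\alpha)$ for all $\alpha\in U$. We say that $U$ *covers* an assignment $y$ outside the frame if $U$ contains every labelling $\alpha$ of $\partial\mathbf R$ with $y\in L(R_*,\alpha)$.

For each frame $\mathbf R$, each such $U$, and each labelling $\gamma$ of $\partial\mathbf R$ by states for $g$, we construct a polytope $Q(\mathbf R,\gamma,U)$ with two properties.

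**(a)** It contains every $x\in G(\mathbf R,\gamma)$ that avoids $U$.

**(b)** If $U$ covers $y$, then it is contained in

$$H_y=\operatorname{conv}\{x\in G(\mathbf R,\gamma):f(x,y)=0\}.$$

This suffices. Take the frame consisting of the whole tree and $k-1$ empty sets, and let $U$ consist of the empty labelling. Avoiding $U$ then means $f(x)=0$, and $U$ covers the empty assignment. So (a) and (b) give $Q=P(g\wedge\neg f)$.

*Base case.* If every member of $\mathbf R$ has at most one node, let $Q$ be the hull of the at most $2^k$ points named in (a). If $f(x,y)=1$, a run restricts to a labelling $\alpha$ with $x\in L(\mathbf R,\alpha)$ and $y\in L(R_*,\alpha)$. If $U$ covers $y$, then $\alpha\in U$, so $x$ does not avoid $U$. This proves (b).

*Recursive case.* Among the members with at least two nodes, choose one of least depth in the decomposition. Split it along its edge $e$. This gives $k+1$ sets $R_0,\dots,R_k$. Let $\mathbf R_i$ be the frame obtained by omitting $R_i$.

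Put $E=\partial\mathbf R\cup\{e\}$. For each labelling $\beta$ of $E$ whose restriction to $\partial\mathbf R$ lies in $U$, form the box

$$B_\beta=L(R_0,\beta)\times\dots\times L(R_k,\beta)\times L(R_*,\beta).$$

There are $N\le q^{4k+1}$ boxes. A point of $B_\beta$ has a run that extends $\beta$, so no point lies in more than $k$ boxes. Hence Theorem 4 applies.

Take one copy of the game for each extension $\gamma'$ of $\gamma$ to $e$. At a leaf $(i,F,D)$ of this copy, put

$$K=G(R_i,\gamma')\cap K_i(F),\qquad U'=\{\beta|_{\partial\mathbf R_i}:B_\beta\in D\},$$

and attach the polytope

$$\operatorname{conv}K\ \times\ Q(\mathbf R_i,\gamma',U').\tag{2}$$

Here $\gamma'$ is restricted to $\partial\mathbf R_i$ in the second factor. At each of Bob's nodes, take the hull of the union of the children's polytopes. At each of Alice's nodes, take their intersection. Finally, let $Q(\mathbf R,\gamma,U)$ be the hull of the union of the root polytopes over all $\gamma'$.

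*Depth of the recursion.* Consider the members of a frame that have at least two nodes. Along a branch of the recursion, their least depth never decreases. At most $k$ members have this depth, and each call splits one of them. So the recursion has depth $O(k\log n)$. We prove (a) and (b) by induction along it.

*Proof of (a).* Let $x\in G(\mathbf R,\gamma)$ avoid $U$, and let $x^j$ be its part in $R_j$. By (1), some $\gamma'$ has $x^j\in G(R_j,\gamma')$ for all $j$. Also by (1), the set $B_\beta^0\times\dots\times B_\beta^k$ is contained in $L(\mathbf R,\beta|_{\partial\mathbf R})$, so it does not contain $x$.

Use Bob's strategy for $x$ in the copy for $\gamma'$. At every leaf that it can reach, $x^i\in K$ and $x^{-i}$ avoids $U'$. By induction, $x$ lies in (2). Now move up through the nodes that the strategy can reach. At Bob's nodes, $x$ lies in the polytope of one child. At Alice's nodes, it lies in the polytopes of all children. Hence $x$ lies in the root polytope.

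*Proof of (b).* Suppose that $U$ covers $y$. Fix any $\gamma'$ and any leaf $(i,F,D)$ that Alice's strategy for $y$ can reach. Let $z\in K$. We claim that $U'$ covers $(y,z)$.

Let $\alpha'$ be a labelling of $\partial\mathbf R_i$ with $(y,z)\in L(R_*\cup R_i,\alpha')$. The edges of $E$ outside $\partial\mathbf R_i$ are exactly those between $R_*$ and $R_i$. By (1), $\alpha'$ extends to a labelling $\beta$ of $E$ with

$$y\in L(R_*,\beta)\quad\text{and}\quad z\in L(R_i,\beta).$$

Since $U$ covers $y$, the restriction of $\beta$ to $\partial\mathbf R$ lies in $U$. So $B_\beta$ is one of our boxes. We have $y\in B_\beta^*$ and $z\in B_\beta^i\cap K_i(F)$, and therefore $B_\beta\in D$. Thus $\alpha'\in U'$, which proves the claim.

By induction, each point of $Q(\mathbf R_i,\gamma',U')$ is a convex combination of points $x'\in G(\mathbf R_i,\gamma')$ with $f(z,x',y)=0$. Each such $(z,x')$ lies in $G(\mathbf R,\gamma)$ by (1). Hence

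$$\{z\}\times Q(\mathbf R_i,\gamma',U')\subseteq H_y.$$

This holds for every $z\in K$, so by convexity the polytope (2) is contained in $H_y$.

Move up through the nodes that Alice's strategy can reach. At her nodes, the polytope of one child is contained in $H_y$, and so is the intersection. At Bob's nodes, the polytopes of all children are contained in $H_y$, and so is their hull. Since $\gamma'$ was arbitrary, (b) follows.

*Size and time.* Here $t=O(k^5\log q)$. One call creates $q^{O(k^6\log q)}$ game nodes, and at most that many recursive calls. By Lemma 3, each $\operatorname{conv}K$ has a formulation of size $O(nq^{3(t+1)})$. The same lemma computes the table needed in Theorem 4. A base case costs $O(2^kn)$ in size. Lemma 2 and the depth bound $O(k\log n)$ now give the stated size and time. ∎

### 4.3 Idea of the Game

Suppose that $k=1$ and ignore the coordinate $*$, so that the boxes are disjoint rectangles. Let $(x^0,x^1)$ lie in none of them. If we replace $x^0$, the only threats are the rectangles with $x^1\in B^1$. Call this set $\mathcal T_0$. Similarly, let $\mathcal T_1$ consist of the rectangles with $x^0\in B^0$. No rectangle is in both sets.

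Take $B\in\mathcal T_1$ and $B'\in\mathcal T_0$. They are disjoint in some coordinate. If it is coordinate 0, then requiring the replacement for $x^0$ to stay in $B^0$ eliminates the threat $B'$. Otherwise $B'$ eliminates $B$ in the same way. By averaging, some member of one set eliminates half of the other. After $O(\log N)$ steps, one of the sets is empty. The corresponding half of $x$ may then be replaced by anything that satisfies $O(\log N)$ positive conditions.

The actual game cannot depend on $x$, so it maintains supersets of the threats. Bob either names a useful box or declares that he has none. Alice does the same for boxes that conflict in coordinate $*$. For larger $k$, pairs of boxes become $(k+1)$-tuples.

### 4.4 The Game

A position consists of subfamilies $\mathcal T_i,F_i,D_i$ of $\mathcal B$ for $0\le i\le k$. Initially $\mathcal T_i=\mathcal B$ and $F_i=D_i=\emptyset$. Play proceeds in rounds. It ends as soon as some $\mathcal T_i$ is empty, at a leaf labelled $(i,F_i,D_i)$ for the least such $i$. Put

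$$\delta=\frac1{2(k+1)(k+2)}.$$

To determine the next round, consider independent uniform boxes $B_j\in\mathcal T_j$ for $0\le j\le k$. Two boxes count as equal only if they have the same index in $\mathcal B$. The probabilities serve only to define the moves, and all ties are broken in a fixed order.

**Case 1: two of the boxes are equal with probability at least $1/2$.** Then some $i\ne j$ satisfy

$$\frac1{(k+1)^2}\le\Pr[B_i=B_j]\le\frac1{\max(|\mathcal T_i|,|\mathcal T_j|)}.$$

Fix a box $B\in\mathcal T_i\cap\mathcal T_j$. Bob either moves $B$ from $\mathcal T_i$ to $D_i$, or moves it from $\mathcal T_j$ to $D_j$. This ends the round.

**Case 2: the boxes are distinct with probability more than $1/2$.** Any $k+1$ distinct boxes have empty intersection, and hence have empty intersection in some coordinate. So there is $c\in\{0,\dots,k,*\}$ for which the event

$$\mathcal E:\quad B_0^c\cap\dots\cap B_k^c=\emptyset$$

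has probability at least $1/(2(k+2))=(k+1)\delta$.

If $c\ne*$, Bob plays the round and we put $i=c$. If $c=*$, Alice plays it and we put $i=0$. Let $j_1,\dots,j_k$ be the indices in $\{0,\dots,k\}$ other than $i$. The round has up to $k$ stages.

At stage $h$, values of $B_{j_1},\dots,B_{j_{h-1}}$ have been named. Call $B\in\mathcal T_{j_h}$ *heavy* if, conditionally on these values and on $B_{j_h}=B$, the event $\mathcal E$ has probability at least $(k+1-h)\delta$. The player has two kinds of move.

- *Name* a heavy box as the value of $B_{j_h}$, and continue.
- *Pass.* All heavy boxes are removed from $\mathcal T_{j_h}$. If the player is Bob, they are added to $D_{j_h}$. The round ends.

If $k$ boxes are named, let $J$ be the intersection of their sides in coordinate $c$. Every $B$ with $B^c\cap J=\emptyset$ is removed from $\mathcal T_i$. If the player is Bob, the named boxes are added to $F_i$. The round ends.

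### 4.5 Proof of Theorem 4

*Proof.* We first bound the length of a play.

**Claim 1.** *Every round removes at least a $\delta$-fraction of some $\mathcal T_j$.*

In Case 1, one box is removed from a family of size at most $(k+1)^2\le1/\delta$. In Case 2, the conditional probability of $\mathcal E$ before stage $h$ is at least $(k+2-h)\delta$. If a fraction $\varphi$ of $\mathcal T_{j_h}$ is heavy, this probability is at most $\varphi+(k+1-h)\delta$. So $\varphi\ge\delta$, which deals with a pass. After $k$ boxes have been named, the conditional probability of $\mathcal E$ is at least $\delta$. It equals the fraction removed from $\mathcal T_i$. This proves the claim.

If $N=0$, the game is a single leaf. Otherwise a play has at most $(k+1)(1+\delta^{-1}\ln N)$ rounds, each with at most $k$ moves. This gives the depth bound. Each member of $F_i$ was named in some move, so $|F_i|\le t$. Each node has at most $N+1$ children. All the probabilities can be computed by counting entries of the table.

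*Bob's strategy.* Given $x$ as in property 1, Bob maintains for every $i$ that

$$x^i\in K_i(F_i)\quad\text{and}\quad x^{-i}\notin B^{-i}\text{ for all }B\in D_i.$$

In Case 1, some coordinate of $x$ lies outside the corresponding side of $B$. This coordinate differs from at least one of $i$ and $j$. So $x^{-i}\notin B^{-i}$ or $x^{-j}\notin B^{-j}$, and Bob chooses accordingly.

At stage $h$ of Case 2, he names a heavy box with $x^{-j_h}\in B^{-j_h}$ if there is one. Since $i\ne j_h$, this box satisfies $x^i\in B^i$ and may be added to $F_i$. If there is none, he passes, and all heavy boxes may be added to $D_{j_h}$.

Alice's moves change no $F_i$ or $D_i$. So the invariant holds at the leaf, which is property 1.

*Alice's strategy.* Given $y$, Alice names a heavy box with $y\in B^*$ if there is one, and passes otherwise. We show that for every $i$, each $B\in\mathcal B\setminus\mathcal T_i$ satisfies

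$$y\notin B^*,\qquad\text{or}\qquad B\in D_i,\qquad\text{or}\qquad B^i\cap K_i(F_i)=\emptyset.\tag{3}$$

Boxes removed when Alice passes satisfy the first alternative. So do boxes removed after she names $k$ boxes, because then $y\in J$. Boxes removed in Case 1, or when Bob passes, satisfy the second. Boxes removed after Bob names $k$ boxes satisfy the third, because then $K_i(F_i)\subseteq J$. Each alternative persists, since $D_i$ and $F_i$ only grow.

At the leaf $\mathcal T_i$ is empty, so (3) holds for every box. This is property 2. ∎

### 4.6 Boolean Combinations and Quantification

Vinall-Smeeth [2024] showed that disjunction and existential quantification also lead out of polynomial-size structured d-DNNF. A few such operations create only a little ambiguity, so Theorem 2 allows us to negate their results too.

**Corollary 1 (Boolean Combinations).** *Let $f_1,\dots,f_k$ have d-DNNFs of size at most $s$ that respect a common v-tree. For every $\Phi:\{0,1\}^k\to\{0,1\}$, the polytope $P(\Phi(f_1,\dots,f_k))$ has a formulation of size $s^{O(k^9\log s\log n)}$.*

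*Proof.* For each $b\in\Phi^{-1}(1)$, put $g=\bigwedge_{b_j=1}f_j$ and $f=\bigvee_{b_j=0}f_j$. The product of the automata from Lemma 1 computes $g$ with width at most $(s+1)^k$. The disjunction of the circuits computes $f$ with size $O(ks)$ and ambiguity at most $k$. Apply Lemma 1 and Proposition 1 with $q=s^{O(k)}$. Then take the hull of the union of the at most $2^k$ resulting polytopes. ∎

**Corollary 2 (Quantification).** *Let $h(x,z)$ have a structured d-DNNF of size $s$. Suppose that each $x$ has at most $k$ assignments $z$ with $h(x,z)=1$. Then $P(\forall z\,\neg h)$ has a formulation of size $s^{O(k^7\log s\log n)}$.*

*Proof.* Replace every literal on $z$ by 1. By decomposability, a certificate now accepts $x$ exactly when it previously accepted some $(x,z)$. By determinism, distinct certificates need distinct $z$. So the new circuit computes $\exists z\,h$ with ambiguity at most $k$. After constants are propagated, it respects the v-tree induced on the remaining variables. Apply Theorem 2. ∎

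Some bound on ambiguity is necessary.

**Proposition 2.** *For infinitely many $k$ there is a structured DNNF of size $O(k)$ and ambiguity at most $k$, computing a function $f$ such that every formulation of $P(\neg f)$ has size $2^{\Omega(\sqrt k)}$.*

*Proof.* Use variables $x_{ij}$ for $1\le i\le j\le m$. Let $f$ be the disjunction, over $i<j$, of the terms

$$x_{ij}\wedge\neg x_{ii},\qquad x_{ij}\wedge\neg x_{jj},\qquad \neg x_{ij}\wedge x_{ii}\wedge x_{jj}.$$

There are $k=3\binom m2$ terms, and each can be bracketed to respect any given v-tree. The non-models are the vectors $(b_ib_j)_{i\le j}$ with $b\in\{0,1\}^m$. Their hull is the correlation polytope, and every extended formulation of it has $2^{\Omega(m)}$ inequalities [Fiorini et al., 2015]. ∎

## 5 Forbidden Faces in Unstructured DNNF

A face of the cube is a box for every partition of the variables. So, when the forbidden set is a union of faces, the circuit for $g$ may choose the partitions.

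A DNNF is *smooth over $Y$* if its output mentions exactly the variables $Y$ and the children of each $\vee$-gate mention the same variables. The circuit for $g$ can be made smooth with size $s'=s^{O(1)}$ [Darwiche and Marquis, 2002]. Call $A\subseteq\{0,1\}^Y$ *simple* if it is the set of models of a DNNF of size at most $s'$ that is smooth over $Y$. We use the rectangle decomposition of Bova et al. [2016] in the following form, proved in Appendix B.

**Lemma 5.** *If $|Y|\ge2$, every simple subset of $\{0,1\}^Y$ is a union of at most $s'$ products of two simple sets, each on at most $2|Y|/3$ variables.*

Repeated use of Lemmas 2 and 5 gives the hull of any simple set a formulation of size $s^{O(\log n)}$. The same holds for its intersection with a face of the cube, since this only fixes coordinates to 0 or 1.

*Proof of Theorem 3.* Let $\mathbf A$ be a list of $k$ simple sets on disjoint sets of variables, and let $U\subseteq\{1,\dots,m\}$. We build $Q(\mathbf A,U)$ with two properties.

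**(a)** It contains every $x\in\prod\mathbf A$ that is consistent with no $C_u$, $u\in U$.

**(b)** Let $y$ assign the other variables, and suppose that $U$ contains every $u$ for which $C_u$ is consistent with $y$. Then $Q(\mathbf A,U)$ is contained in the hull of those $x\in\prod\mathbf A$ for which $(x,y)$ lies in none of $C_1,\dots,C_m$.

The theorem is the case where $U=\{1,\dots,m\}$ and $\mathbf A$ consists of the models of $g$ and $k-1$ one-point sets on no variables.

If every member of $\mathbf A$ has at most one variable, take the hull of the points in (a). Otherwise apply Lemma 5 to a member with the most variables. Each of its products gives a list $A_0,\dots,A_k$. For each such list, apply Theorem 4 to the vertex sets of the faces $C_u$ with $u\in U$, where coordinate $*$ holds the other variables. At a leaf $(i,F,D)$, attach

$$\operatorname{conv}\bigl(A_i\cap K_i(F)\bigr)\times Q\bigl((A_j)_{j\ne i},D\bigr).$$

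Take hulls at Bob's nodes, intersections at Alice's nodes, and finally the hull over all the lists.

For (a), choose a list whose product contains $x$. Bob's strategy reaches only leaves where $x^i\in A_i\cap K_i(F)$ and $x^{-i}$ is consistent with no face in $D$. By induction, their polytopes contain $x$.

For (b), take any list, any leaf reached by Alice's strategy for $y$, and any $z\in A_i\cap K_i(F)$. A face consistent with $(y,z)$ belongs to $U$ by assumption, and hence to $D$ by property 2 of Theorem 4. So the induction hypothesis applies with $(y,z)$ in place of $y$. By convexity, the leaf polytope lies in the required hull. In both cases the conclusion passes up the game as in Proposition 1.

The largest number of variables in a member falls by a factor $2/3$ within $k$ calls. So the recursion has depth $O(k\log n)$. Each call creates $s^{O(k^4\log s)}$ nodes. Each $K_i(F)$ is empty or the vertex set of a face, so the first factor at a leaf has size $s^{O(\log n)}$. Lemma 2 gives the stated bound. ∎

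## 6 Conclusion and Open Problems

The quasi-polynomial bound for complementing a disjoint union of rectangles extends from one partition to a whole v-tree, provided that the result is a linear program. One consequence is that extension complexity cannot give more than quasi-polynomial lower bounds for negating structured d-DNNF. Our construction intersects polytopes on the same variables, so it gives no upper bound on DNNF size.

We have not proved a superpolynomial lower bound in the setting of Theorem 1. Could the negation of a structured d-DNNF always have a formulation of polynomial size? We also do not know whether a quasi-polynomial bound survives when negation gates are nested inside the circuit, or when the negated d-DNNF is unstructured.

## A Proof of Lemma 1

Propagating constants preserves structuredness and does not increase ambiguity. Constant functions have automata of width one, so assume that no constants remain.

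The *home* of a literal is the leaf of its variable. The home of an $\wedge$-gate is the unique v-tree node that it respects. Say that a gate *selects* a non-$\vee$ gate $u$ if it equals $u$ or reaches $u$ along a path whose other gates are all $\vee$-gates.

The states of the edge above a node $v$ are $\top$ and the non-$\vee$ gates whose home lies in the subtree of $v$. At a leaf, $\top$ is legal with either value, and a literal is legal with the value that satisfies it. At an internal node $v$, the legal triples (left, right, upper) are:

- $(\top,\top,\top)$, $(u,\top,u)$ and $(\top,u,u)$;
- $(u',u'',u)$, where $u$ is an $\wedge$-gate with home $v$, $u_\ell$ selects $u'$, and $u_r$ selects $u''$.

At the root, a pair is legal if it extends to such a triple whose last entry is selected by the output gate.

Take an accepting certificate and a node $v$. If the certificate has non-$\vee$ gates with homes in the subtree of $v$, then one of them lies above all the others. Indeed, the lowest common ancestor of two incomparable ones is an $\wedge$-gate whose children both mention variables below $v$, so its home is also in that subtree. Label the edge above $v$ by this topmost gate, or by $\top$ if there is none. This labelling is a run.

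Conversely, a run, together with a choice of last entry at the root, specifies a tree of non-$\vee$ gates whose literals are true. Inserting selecting paths gives an accepting certificate, and the rule above recovers the run from it. So the automaton is equivalent to the circuit, and each assignment has at most as many runs as accepting certificates. ∎

## B Proof of Lemma 5

Take a DNNF for the set that is smooth over $Y$. Call a gate $u$ *balanced* if $|Y|/3\le|\mathsf{var}(u)|\le2|Y|/3$. Every certificate contains a balanced gate. To find one, descend from the root, taking the child with more variables at each $\wedge$-gate, until at most $2|Y|/3$ variables remain.

For a balanced gate $u$, form a circuit $\mathcal C_u$ as follows. At every $\vee$-gate above $u$, delete any input that has no path to $u$, and contract gates left with one input. Then replace $u$ by 1. By decomposability, each $\wedge$-gate above $u$ has exactly one input with a path to $u$. By induction, each gate $v$ above $u$ now mentions exactly $\mathsf{var}(v)\setminus\mathsf{var}(u)$. So $\mathcal C_u$ has size at most $s'$ and is smooth over $Y\setminus\mathsf{var}(u)$.

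The original certificates that contain $u$ correspond to pairs of a certificate of $\mathcal C_u$ and a certificate of the subcircuit at $u$. The assignments that they accept therefore form a product of two simple sets, each on at most $2|Y|/3$ variables. Take the union over all balanced gates. ∎
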